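\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\defbox}[2]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}\textbf{#1}\par\smallskip #2\end{minipage}}\end{center}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\PsP}{\mathsf{P}^{\#\mathsf{P}}}
\newcommand{\Sig}[1]{\Sigma_{#1}^{\mathsf{P}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\NRD}{\mathrm{NRD}_\Gamma}
\newcommand{\CSP}{\#\mathrm{CSP}(\Gamma)}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\bD}{\mathbf{D}}
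\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{Near-Optimal Kernels with Access to NP-Oracles\\ for Counting CSPs over Every Finite Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preprocessing routine that may call a SAT-solver can delete every constraint that is implied by the others. For a constraint language $\Gamma$, the largest number of constraints on $n$ variables that can survive this rule is the \emph{non-redundancy} $\NRD(n)$. We ask whether a cleverer use of the solver gives smaller kernels when the task is to count solutions.

We answer this question, up to a factor $n^\varepsilon$, for every finite language over every finite domain. Either $\CSP$ lies on the polynomial-time side of the counting dichotomy, or the following holds: it has a $\PNP$-kernel with at most $\NRD(n)$ constraints, and for every $\varepsilon>0$ it has no $\PNP$-compression of size $\OO(\NRD(n)/n^{\varepsilon})$ unless the polynomial hierarchy collapses. The lower bound also covers ordinary compressions, and compressions with an oracle from any fixed level of the hierarchy.

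The proof has two parts. First, every language on the hard side of the dichotomy can simulate Boolean constraints with signed rational weights, using linearly many variables, a constant number of counting queries, and polynomial advice. Second, with these Boolean constraints a non-redundant instance can be turned into a memory that holds almost one string per constraint.
\end{abstract}

\section{Introduction}

Kernelization measures a preprocessing routine by the size of the instance that it is guaranteed to produce. Traditionally, the routine has to run in polynomial time. Molter and Zehavi~\cite{MZ} argued that for problems beyond $\NP$ it should also be allowed to call a SAT-solver. They introduced \emph{$\PNP$-kernels} to model this, and gave a method for showing that a problem has no such kernel of polynomial size.

Counting solutions is a natural use for this model. Exact counting is hard for the whole polynomial hierarchy~\cite{Toda}, and preprocessors for model counting already rely on $\NP$-hard reasoning, for example to find backbones and defined variables~\cite{LM,LLM}. We study the problem $\CSP$ of counting the solutions of a set of constraints from a fixed finite language $\Gamma$, parameterized by the number $n$ of variables. Here a polynomial kernel always exists, and the question is how small it can be.

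\paragraph{How Much Can a SAT-Solver Remove?}
The obvious use of the solver is to delete implied constraints one at a time. What remains is \emph{non-redundant}, and so has at most $\NRD(n)$ constraints, where $\NRD(n)$ is the maximum size of a non-redundant instance~\cite{BCK}. This function is hard to determine. It can grow like $n^\alpha$ for any rational $\alpha\ge1$, and for some languages finding its growth amounts to finding the maximum number of edges in a graph of given girth~\cite{BGJLW}.

A kernelization algorithm is free to do much more than delete constraints, and for deciding satisfiability it can beat non-redundancy by any polynomial factor. For example, let $\Gamma$ consist of the 1-in-3 relation and the $d$-ary OR relation, placed on two disjoint two-element domains. Satisfiability is $\NP$-hard and $\NRD(n)=\Theta(n^d)$. However, an instance in which both relations share a variable is unsatisfiable, and otherwise all OR-constraints can be dropped. Gaussian elimination then leaves $\OO(n)$ constraints.

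\paragraph{Our Contributions.}
We show that, unless the polynomial hierarchy collapses, no such example exists for counting. By the dichotomy of Bulatov~\cite{Bul} and of Dyer and Richerby~\cite{DR}, $\CSP$ is solvable in polynomial time if $\Gamma$ is \emph{strongly balanced}, and is $\#\mathsf{P}$-complete otherwise. Our theorem covers all languages of the second kind. Kernels and compressions for counting are defined in Section~\ref{sec:kernels}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite constraint language over a finite domain that is not strongly balanced.
\begin{enumerate}
\item $\CSP$ has a $\PNP$-kernel with at most $\NRD(n)$ constraints and $\OO(\NRD(n)\log n)$ bits.
\item For every $\varepsilon>0$, $\CSP$ has no $\PNP$-compression of size $\OO(\NRD(n)/n^\varepsilon)$, unless $\PsP\subseteq\Sig2/\poly$.
\end{enumerate}
For every $j\ge0$, the same lower bound holds for compressions with a $\Sig{j}$-oracle, unless $\PsP\subseteq\Sig{j+1}/\poly$.
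\end{theorem}

The inclusion in the second item implies $\Pi_2^{\mathsf P}\subseteq\Sig2/\poly$, so the hypothesis of~\cite{MZ} suffices. The case $j=0$ concerns compressions without an oracle. If the hierarchy does not collapse, we obtain, for example, that counting independent sets has no $\PNP$-compression of size $\OO(n^{2-\varepsilon})$. We also obtain that every rational $\alpha>1$ is the optimal exponent for some $\CSP$. This follows from~\cite{BGJLW}, since strongly balanced languages have a Mal'tsev polymorphism~\cite{DR} and hence linear non-redundancy~\cite{LW,BCK}.

The proof knows nothing about the extremal instances except that they exist. It rests on two results.
\begin{itemize}
\item \textbf{Boolean variables at linear cost.} Hardness proofs for counting usually use polynomial interpolation. This needs at least linearly many queries, which loses a factor of $n$ in a compression bound. We instead carry out the interpolation \emph{inside} the instance. A block of $G$ weighted constraints is simulated by $\OO(\log G)$ constraints of the same kind, and we iterate. In total we need linearly many variables and a constant number of queries. (See Section~\ref{sec:boolean}.)
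\item \textbf{Memory from non-redundancy.} In the example above, the part of $\Gamma$ that computes is disconnected from the part that stores information. We show that for counting, any part that stores substantially more than $n$ bits can also compute, and can read what it stores. (See Section~\ref{sec:csp}.)
\end{itemize}

\paragraph{Related Work.}
For satisfiability, tight kernel bounds are known for $d$-SAT~\cite{DvM} and for several further families of languages~\cite{CJP,LW,BGJLW,Hav}. Their relation to non-redundancy is studied by Carbonnel~\cite{Car} and is raised as a question by Haviv~\cite{Hav}. Non-redundancy is known to characterize approximate sparsification~\cite{BG} and streaming space~\cite{SV}. Those lower bounds are information-theoretic. They do not transfer to our setting, where the algorithm sees the whole instance and the answer has only $\OO(n)$ bits. Kernels for counting problems were developed by Lokshtanov et al.~\cite{LMSZ} and by Jansen and van der Steenhoven~\cite{JS}. We are not aware of an earlier classification of compression sizes for $\CSP$, with or without oracles.

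We use several known ideas. Section~\ref{sec:lower} is the covering argument of Fortnow and Santhanam~\cite{FS}, as adapted to oracles in~\cite{MZ} and to counting in~\cite{LMSZ}. Positive matrices of rank at least two are the source of hardness in the work of Bulatov and Grohe~\cite{BGr}. Interpolating in blocks of constant size is due to Curticapean~\cite{Cur}, whose reductions make subexponentially many queries. Section~\ref{sec:csp} is modelled on the minimal sets of tame congruence theory~\cite{HM} and on their nilpotence properties~\cite{Kea}, although we prove what we need directly.

\section{Preliminaries}\label{sec:prelims}

Logarithms have base two, $\N$ contains $0$, and $[n]=\{1,\dots,n\}$. For a statement $A$, we write $[A]$ for its truth value in $\{0,1\}$. Hidden constants may depend on $\Gamma$.

\paragraph{Constraint Satisfaction.}
A language $\Gamma$ is a finite set of relations over a finite domain $D$ with $|D|\ge2$.

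\defbox{$\CSP$}{Input: A list of $n$ variables and a set $I$ of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$.\\
Task: Compute the number $Z(I)$ of assignments that satisfy all constraints.}

A \emph{witness} for a constraint $e\in I$ is an assignment that violates $e$ and satisfies $I\setminus\{e\}$. An instance is \emph{non-redundant} if all its constraints have witnesses. Subsets of non-redundant instances are non-redundant. If $r$ bounds the arities in $\Gamma$, then
\begin{equation}\label{eq:growth}
\NRD(N)=\OO\big((N/n)^r\big)\cdot\NRD(n)\qquad\text{for }N\ge n\ge r.
\end{equation}
To see this, split the $N$ variables into blocks of size at most $\lfloor n/r\rfloor$ and note that each constraint lies in a union of $r$ blocks.

\paragraph{Strong Balance.}
A relation is \emph{pp-definable} if it can be defined from $\Gamma$ and equality by conjunction and existential quantification. A relation $W\subseteq D^i\times D^j\times D^k$ with $i,j,k\ge1$ is \emph{balanced} if the matrix $(x,y)\mapsto|\{z:(x,y,z)\in W\}|$ has rank one on every connected component of its support, viewed as a bipartite graph. The language is \emph{strongly balanced} if all such pp-definable relations are balanced. This property is decidable~\cite{DR}.

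\paragraph{Classical Complexity.}
The polynomial hierarchy is contained in $\PsP$~\cite{Toda}. Hence $\PsP\subseteq\Sig{j+1}/\poly$ implies $\Pi^{\mathsf P}_{j+1}\subseteq\Sig{j+1}/\poly$, which collapses the hierarchy~\cite{Yap}. Let $L_=$ be the language of pairs $(C,z)$ such that the Boolean circuit $C$ has exactly $z$ satisfying assignments. If $L_=\in\Sig{j+1}/\poly$, then $\PsP\subseteq\Sig{j+1}/\poly$, because the oracle answers can be guessed and verified.

\paragraph{Exponential Sums.}
Distinct characters of a monoid are linearly independent. This gives the following.

\begin{observation}\label{obs:exp}
If a finite sum $\sum_j c_j\prod_{i=1}^d\lambda_{ij}^{n_i}$ with all $\lambda_{ij}>0$ vanishes for all positive integers $n_1,\dots,n_d$, then it vanishes on all of $\Z^d$.
\end{observation}

\section{Oracle Kernels for Counting}\label{sec:kernels}

We give the counting compressions of~\cite{LMSZ} the oracle access of~\cite{MZ}.

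\defbox{$\PNP$-compression of size $c(n)$}{Two $\PNP$-algorithms $\mathsf{reduce}$ and $\mathsf{lift}$ and a function $Q$ on strings such that, for every instance $I$ with $n$ variables,
\begin{enumerate}
\item the string $y=\mathsf{reduce}(I)$ has at most $c(n)$ bits and $Q(y)$ has $n^{\OO(1)}$ bits, and
\item $\mathsf{lift}(I,Q(y))=Z(I)$.
\end{enumerate}}

The function $Q$ need not be computable, and $\mathsf{lift}$ sees the original instance. A \emph{$\PNP$-kernel} is a compression in which $y$ is an instance of $\CSP$ and $Q=Z$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Go through the constraints once. For each, ask the oracle whether it has a witness in the current instance, and delete it if not. This preserves the set of solutions. Later deletions do not destroy witnesses, so the result is non-redundant. It can be written with $\OO((n+\NRD(n))\log n)$ bits. As $\Gamma$ is not strongly balanced, it contains a relation that is neither empty nor full. Placing that relation on disjoint scopes shows $\NRD(n)=\Omega(n)$.
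\end{proof}

\section{Oracle Compression Lower Bounds}\label{sec:lower}

In this section, we reduce the lower bound to the construction of a composition. Let $t$ be a polynomially bounded function.

\defbox{$t$-composition for $\Gamma$}{An algorithm that receives $n,s\ge2$ and strings $x_1,\dots,x_{t(n)}\in\{0,1\}^s$, runs in time $(ns)^{\OO(1)}$ with advice depending only on $n$ and $s$, and outputs $\OO(1)$ instances $I_j$ of $\CSP$ and rational numbers $c_j$ such that
\begin{enumerate}
\item each $I_j$ has at most $n\cdot(s\log n)^{\OO(1)}$ variables, and
\item $\sum_j c_jZ(I_j)=0$ if and only if all $x_i$ belong to $L_=$.
\end{enumerate}}

\begin{proposition}\label{prop:cover}
If $\Gamma$ has a $t$-composition with $t(n)\ge\NRD(n)/(\log n)^{\OO(1)}$, then the lower bounds of Theorem~\ref{thm:main} hold for $\Gamma$.
\end{proposition}

\begin{proof}
Suppose that there is a compression of size $\OO(\NRD(n)/n^\varepsilon)$ with a $\Sig{j}$-oracle. By adding isolated variables and rescaling the coefficients, we may assume that all composed instances have at least $n$ variables. The \emph{message} of a tuple $(x_1,\dots,x_t)$ is the list of outputs of $\mathsf{reduce}$ on these instances. By~\eqref{eq:growth}, its length is at most $\NRD(n)(s\log n)^{\OO(1)}/n^\varepsilon$. Let $n$ be a sufficiently large fixed power of $s$. Then, for large $s$, there are at most $2^t$ messages, where $t=t(n)$.

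For every nonempty $X\subseteq L_=\cap\{0,1\}^s$, some message is shared by at least $(|X|/2)^t$ tuples in $X^t$. These tuples contain at least half of the strings in $X$. Remove those strings and repeat. Starting from $L_=\cap\{0,1\}^s$, we obtain at most $s+1$ messages such that every string of this set occurs in a tuple over $L_=$ with one of these messages.

Take as advice these messages, the values of $Q$ on their entries, and the advice of the composition. On input $x$, guess a tuple containing $x$ and check that its message is listed. Then compute the counts of the composed instances with $\mathsf{lift}$, and accept if their linear combination is zero. The counts are always correct, so we accept exactly when $x\in L_=$. Thus $L_=\in\Sig{j+1}/\poly$.
\end{proof}

\section{Boolean Variables at Linear Cost}\label{sec:boolean}

\subsection{Cheap Functions}

Let $\cF$ be a set of rational-valued functions, where relations are regarded as $0/1$-valued functions. A \emph{gadget} over $\cF$ consists of variables, a multiset of constraints from $\cF$, and a tuple of not necessarily distinct variables, its \emph{terminals}. It \emph{defines} the function that maps $x$ to the sum, over all assignments giving the terminals the values $x$, of the product of the constraints. A gadget without terminals defines a number. The \emph{cost} of a gadget is the number of its variables plus the number of its constraints that are not from $\Gamma$. A \emph{pin} is a unary relation $\{a\}$.

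\defbox{Cheap function}{A function $g\colon D^k\to\Q$ is \emph{cheap} if there is a constant $C$ such that for every $N\ge1$ the function $g^{\otimes N}(x_1,\dots,x_N)=\prod_i g(x_i)$ is a rational linear combination of at most $C$ functions, each defined by a gadget over $\Gamma$ and pins with at most $CN$ variables.}

\begin{lemma}\label{lem:cheap}
Relations of $\Gamma$, pins and rational constants are cheap, and so is every function defined by a gadget over cheap functions.

For a fixed finite set of cheap functions, the number defined by a gadget of cost at most $N$ is a linear combination of $\OO(1)$ counts $Z(I)$, for instances $I$ of $\CSP$ with $\OO(N)$ variables. The combination is computable in polynomial time with polynomial advice depending only on $N$.
\end{lemma}

\begin{proof}
The three basic cases are immediate. Given a gadget over a fixed finite set of cheap functions, replace all copies of each function outside $\Gamma$ simultaneously by the linear combination from the definition. This gives $\OO(1)$ gadgets over $\Gamma$ and pins, whose number of variables is linear in the cost. Applied to disjoint copies of a fixed gadget, this proves the first part.

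For the second part, the expansions of $g^{\otimes i}$ for $i\le N$ are the advice. By Cramer's rule their coefficients can be chosen with $\OO(N)$ bits. It remains to remove pins, which we do as in~\cite{BD}. Add a variable $z_a$ for each $a\in D$, and the constraint $R(z_{a_1},\dots,z_{a_r})$ for each $R\in\Gamma$ and $(a_1,\dots,a_r)\in R$. Identify every variable pinned to $a$ with $z_a$. (Conflicting pins give the value zero.) The number of solutions in which the $z_a$ have distinct values is the desired count times the number of automorphisms of $(D,\Gamma)$. M\"obius inversion over the partitions of $D$ expresses this number by $\OO(1)$ counts.
\end{proof}

\begin{lemma}\label{lem:self}
Let $\cG$ be a finite set of functions and let $G\ge1$. Suppose that for every $g\in\cG$, the function $g^{\otimes G}$ is defined by a gadget that uses cheap functions and fewer than $G$ constraints from $\cG$. Then all functions in $\cG$ are cheap.
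\end{lemma}

\begin{proof}
Start with $N$ copies of $g\in\cG$. As long as some member of $\cG$ occurs $G$ times, replace these occurrences by its gadget. Each step lowers the number of $\cG$-constraints and adds $\OO(1)$ to the cost, so the final cost is $\OO(N)$. Fewer than $G|\cG|$ constraints from $\cG$ remain. Write each of them as a linear combination of products of pins, and expand the cheap functions as in Lemma~\ref{lem:cheap}.
\end{proof}

A \emph{seed} on a set $Y\subseteq D^k$ is a cheap function on $D^k\times D^k$ that is positive on $Y\times Y$, is zero elsewhere, and is a symmetric positive semidefinite matrix of rank at least two.

\begin{lemma}\label{lem:seed}
If $\Gamma$ is not strongly balanced, then a seed exists.
\end{lemma}

\begin{proof}
Let $W$ be pp-definable and not balanced. Its definition is a gadget for a function $f\ge0$ with support $W$. Put $A_j(x,y)=\sum_{z:(x,y,z)\in W}f(x,y,z)^j$. All $A_j$ have the same support, and $A_j$ is cheap for $j\ge1$. Some $2\times2$ minor of $A_0$ inside one component is nonzero. By Observation~\ref{obs:exp}, the same minor of $A_j$ is nonzero for some $j\ge1$.

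Let $Y$ be the set of rows of that component. A large power $A$ of $A_jA_j^{\mathsf T}$ has a positive diagonal block on $Y$ of rank at least two. For any $y_0\in Y$, the function $A(y,y_0)A(y,y')A(y',y_0)$ is a seed.
\end{proof}

\subsection{The Simulation}

We now allow gadgets to have Boolean variables as a second sort, separate from $D$. A \emph{Boolean weight} is any function $\{0,1\}^j\to\Q$.

\begin{theorem}\label{thm:boolean}
Suppose that there is a seed on $Y\subseteq D^k$. Then there is a function $\lambda\ge0$ on $\{0,1\}\times D^k$, with support $\{0,1\}\times Y$ and with $\lambda(1,y)/\lambda(0,y)$ not constant, for which the following holds.

Let $\cF$ be a finite set consisting of $\lambda$, Boolean weights and cheap functions. There is a finite set $\cF'$ of cheap functions such that every gadget over $\Gamma\cup\cF$ without Boolean terminals can be turned, in polynomial time, into a gadget over $\Gamma\cup\cF'$ without Boolean variables that defines the same function. The cost grows by at most a constant factor.
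\end{theorem}

\begin{proof}
Let $M$ be the seed. We treat a $k$-tuple of variables as one variable with values in $Y$. Group the elements of $Y$ into \emph{classes} with proportional rows, and let $\bar Y$ be a set of representatives. Then $|\bar Y|\ge2$ and
\[M(y,y')=\mu(y)\mu(y')M(\bar y,\bar y'),\]
where $\bar y$ represents $y$, $\mu>0$, and $\mu=1$ on $\bar Y$. Since $M$ is positive semidefinite, $M(a,a)M(b,b)>M(a,b)^2$ for distinct $a,b\in\bar Y$.

We will represent a Boolean value by a pair of classes. Steps 1 and 2 select the pairs, and Steps 3 to 6 show that restricting a variable to such a pair is cheap.

\paragraph{Step 1: A polytope.}
For $\mathbf n\in\N^{\bar Y}$, put
\[F_{\mathbf n}(y,y')=\sum_{w\in Y}M(y,w)M(w,y')\prod_{c\in\bar Y}M(w,c)^{n_c}.\]
These matrices are cheap, positive and symmetric, and they factor through $\mu$ just as $M$ does. A \emph{ratio} is a function $y\mapsto F(y,c)/F(y,c')$, where $c,c'\in\bar Y$ and $F$ is $M$ or some $F_{\mathbf n}$. Ratios are constant on classes.

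Let $V$ be the real vector space of functions on $\bar Y$ spanned by the $p$-adic valuations of all ratios, over all primes $p$. Fix a finite set $\cM$ of the matrices, containing $M$, whose ratios already span $V$ in this way. Evaluating a basis of integer-valued functions sends each class to an integer point. We claim that these points are distinct and are all vertices of their convex hull.

Otherwise, the point of some $a\in\bar Y$ is a rational convex combination of the others. So there are $d_b\in\N$ for $b\ne a$, with sum $d\ge1$, such that $u(a)^d=\prod_bu(b)^{d_b}$ for every ratio $u$. The ratios of $M$ give a constant $\kappa$ with $M(a,w)^d=\kappa\prod_bM(b,w)^{d_b}$ for all $w\in Y$. For $\mathbf n\in\Z^{\bar Y}$, define
\[h_{\mathbf n}(y)=\sum_{w\in Y}M(y,w)\prod_{c\in\bar Y}M(w,c)^{n_c},\qquad
\delta(\mathbf n)=\frac{h_{\mathbf n}(a)^d}{\prod_bh_{\mathbf n}(b)^{d_b}}.\]
At least two $d_b$ are positive, since row $a$ is proportional to no other row in $\bar Y$. Thus H\"older's inequality is strict, and $\delta(\mathbf 0)<\kappa$.

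The ratios of $F_{\mathbf n}$ give $\delta(\mathbf n+\mathbf 1_c)=\delta(\mathbf n+\mathbf 1_{c'})$ for $\mathbf n\in\N^{\bar Y}$, where $\mathbf 1_c$ is a unit vector. After clearing denominators, Observation~\ref{obs:exp} extends this to $\Z^{\bar Y}$. Hence $\delta(\mathbf n)=\delta(\mathbf 0)$ whenever $\sum_cn_c=0$. For such $\mathbf n$, the product $\prod_cM(w,c)^{n_c}$ depends only on the class of $w$. By avoiding finitely many proper subspaces, choose $\mathbf n$ so that it differs on all classes. As $j\to\infty$, one class then dominates the sums $h_{j\mathbf n}$, and $\delta(j\mathbf n)\to\kappa$. This contradiction proves the claim.

\paragraph{Step 2: Edges and components.}
An \emph{edge} is a pair $E=\{a_E,b_E\}\subseteq\bar Y$ that forms an edge of the polytope. For $F\in\cM$, put $u_{E,F}(y)=F(y,a_E)/F(y,b_E)$. Two edges $E,E'$ are \emph{coupled} if some $u_{E,F}$ takes two values on $E'$. Coupling is symmetric because each $F$ is, and it is reflexive because $M\in\cM$. Let $K_1,K_2,\dots$ be the connected components of the coupling relation.

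Let $V_i$ be spanned by the valuations of the $u_{E,F}$ with $E\in K_i$. The graph of a polytope is connected, so $V=\sum_iV_i$. Every function in $V_i$ is constant on each edge outside $K_i$. We claim that for every edge $E$ there are $\psi_i\in V_i$ with
\begin{equation}\label{eq:face}
E=\{a\in\bar Y: a\text{ maximizes every }\psi_i\}.
\end{equation}
Take $\psi\in V$ that is maximized exactly on $E$, and write $\psi=\sum_i\psi_i$. Along an edge in $K_i$, the function $\psi_i$ changes exactly as $\psi$ does, and along other edges it does not change. So each vertex of $E$ is a local, and hence global, maximum of each $\psi_i$. Conversely, a common maximizer of the $\psi_i$ maximizes $\psi$.

\paragraph{Step 3: Gates and spins.}
Let $G$ be a large integer; hidden constants do not depend on $G$. Let $\Delta+1$ be the least power of two that is at least $(G+1)^{|Y|}$, and let $\Delta'$ be $\Delta$ times the number of pairs $(E,F)$. A \emph{gate} on an edge $E$ is a function
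\[g(y)=\mu(y)^{\Delta'}\big(\alpha\,[\bar y=a_E]+\beta\,[\bar y=b_E]\big),\]
extended by zero outside $Y$, where $\alpha,\beta\in\Q$ have bit length at most $G^{|Y|+2}$. Let $\cG$ be the finite set of all gates. We will apply Lemma~\ref{lem:self} to $\cG$.

A \emph{spin} on $E$ is a non-terminal variable that carries one gate on $E$ and otherwise occurs only in constraints from $\cM$. Its \emph{degree} $d$ is the number of these occurrences. Summing inside the two classes shows that it acts as a Boolean variable, with $a_E$ for $1$ and $b_E$ for $0$, that carries the unary weight
\begin{equation}\label{eq:field}
\big(\alpha S_d(a_E),\ \beta S_d(b_E)\big),\qquad\text{where }S_d(a)=\sum_{y:\bar y=a}\mu(y)^{d+\Delta'}.
\end{equation}
We call this weight its \emph{field}. For large $G$, a spin of degree $\OO(\Delta G)$ can be given any field of bit length $\OO(1)$, because the required $\alpha,\beta$ have bit length $\OO(\Delta G)=\OO(G^{|Y|+1})$.

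Every fixed Boolean weight on spins from one component $K_i$ is realized by a fixed gadget with such fields. Indeed, after adjusting fields, a suitable matrix between spins $x,x'$ on coupled edges contributes $\gamma^{xx'}$ with $0<\gamma\ne1$. Let $x_1,\dots,x_j$ be spins on edges coupled to $E$, and join each $x_l$ by $m_l$ parallel matrices to a new spin on $E$. Summing out the new spin gives an arbitrary affine function of $z(x)=\prod_l\gamma_l^{m_lx_l}$. For suitable $m_l$ the map $z$ is injective, so products of such functions realize any prescribed support. Use this to add spins $e_p=[x=p]$ on $E$ for all $p\in\{0,1\}^j$. Their fields set the value at each $p$ arbitrarily. In particular, values can be copied between coupled edges, and hence throughout $K_i$.

\paragraph{Step 4: Large tables from few spins.}
Let $c\colon\{0,1\}^j\to\Q$ have values of bit length at most $B\ge2$. We realize a nonzero multiple of $c$, on given spins from one component, with $\OO(j+\log B)$ further spins. The degrees of the given spins grow by $\OO(1)$.

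Fix an edge $\{a,b\}$ of that component, with $a$ standing for $1$, and put $\gamma=M(a,a)M(b,b)/M(a,b)^2>1$. Write $\gamma=\gamma_1/\gamma_2$ with positive integers $\gamma_1,\gamma_2$. Every $m\in\N$ equals $d+\gamma m'$, with a digit $0\le d<\gamma_1$ and $m'=\gamma_2\lfloor m/\gamma_1\rfloor\le m/\gamma$. So $m$ has an expansion in base $\gamma$ of logarithmic length (compare~\cite{AFS}). Scale $c$ to be integral, expand its absolute values, and write each digit as a sum of ones. This yields
\[c(x)=\sum_{i,i',z}(-1)^z\gamma^i\,T(x,i,i',z)\]
for a $0/1$-valued table $T$, where $i$ and $i'$ are written in binary and $z$ is one bit. The table has $m=\OO(j+\log B)$ address bits, and we may take $m\ge2$. For every $\rho>0$, replacing $T$ by $\rho^T$ in this sum gives $(\rho-1)c(x)$.

For each address bit, use Step 3 to create two \emph{literal} spins on $\{a,b\}$ that hold the bit and its negation. The sign $(-1)^z$ is a field. For the bit of $i$ with place value $2^l$, join its positive literal to a variable pinned to $a$, and its negative literal to a variable pinned to $b$, each by $2^l$ copies of $M$. Together these contribute $\gamma^i$, up to a constant. It remains to realize $\rho^T$ for some $\rho\ne1$ without further spins.

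Join a new variable that carries no gate to $m$ spins $\zeta_1,\dots,\zeta_m$ and to some pinned variables. This \emph{star} defines
\[f(\zeta)=\sum_{w\in Y}M(w,a)^{|\zeta|+n_a}M(w,b)^{m-|\zeta|+n_b},\qquad n_a,n_b\in\N,\]
where $|\zeta|=\sum_l\zeta_l$. Put $\rho=\prod_\zeta f(\zeta)^{(-1)^{m-|\zeta|}}$. Suppose that $\rho=1$ for all $n_a,n_b$. By Observation~\ref{obs:exp}, this also holds when $n_a\in\Z$ and $n_b=-m-n_a$. It then says that the $m$th finite difference of
\[l\mapsto\log\sum_{w\in Y}\big(M(w,a)/M(w,b)\big)^l\]
vanishes on $\Z$. This function is therefore a polynomial of at most linear growth, so it is affine. But it is strictly convex, because the ratio is not constant. Hence we can fix $n_a,n_b$ with $\rho\ne1$.

Let $\xi\in\{0,1\}^m$ denote the address. For $p\in\{0,1\}^m$ and $J\subseteq[m]$, let $f_{p,J}(\xi)$ be the star whose $l$th input is the literal $[\xi_l=p_l]$ if $l\in J$, and is pinned to $b$ otherwise. The product $\prod_Jf_{p,J}(\xi)^{(-1)^{m-|J|}}$ equals $\rho$ if $\xi=p$. Otherwise its factors cancel in pairs. Also, for each $J$, the product $\prod_pf_{p,J}(\xi)$ does not depend on $\xi$. Hence
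\[\prod_{p,J}f_{p,J}(\xi)^{\,1+(-1)^{m-|J|}T(p)}\]
is a positive constant times $\rho^{T(\xi)}$. All exponents lie in $\{0,1,2\}$, so this is a gadget. Since $m\ge2$, the signs cancel in the sum over all $J$ containing a given $l$. Thus every literal occurs in exactly $4^{m-1}$ stars.

The literals may have degrees too large for a gate to cancel the factors $S_d$ in~\eqref{eq:field}. However, the two literals of a bit have the same degree up to $\OO(1)$. Make their degrees equal by adding $\OO(1)$ matrices to pinned variables, and undo the effect of these matrices in $\alpha$ and $\beta$. The two literals always have opposite values. So their factors multiply to the constant $S_d(a)S_d(b)$ and need not be cancelled.

\paragraph{Step 5: Interpolation inside a gadget.}
Let $g$ be a gate on $E_0=\{a,b\}$ with values $\alpha$ at $a$ and $\beta$ at $b$. We define $g^{\otimes G}$ on terminals $y_1,\dots,y_G$. For every pair $(E,F)$, create $\log(\Delta+1)$ spins on $E$. Join the spin with place value $2^l$ to every terminal by $2^l$ copies of $F$. If these spins spell the numbers $j_{E,F}\in\{0,\dots,\Delta\}$, the matrices contribute
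\[\prod_{l=1}^G\omega(y_l)\cdot\prod_{E,F}z_{E,F}^{\,j_{E,F}},\qquad\text{where }\ \omega(y)=\prod_{E,F}F(y,b_E)^\Delta\ \text{ and }\ z_{E,F}=\prod_{l=1}^Gu_{E,F}(y_l).\]
Note that $\omega(y)=\mu(y)^{\Delta'}\omega(\bar y)$. Let $\mathbf z_i$ be the tuple of the $z_{E,F}$ with $E\in K_i$. Place one table on the spins of each component and sum out the spins. This realizes a nonzero multiple of $\prod_l\omega(y_l)\prod_iA_i(\mathbf z_i)$, for arbitrary rational polynomials $A_i$ of degree at most $\Delta$.

The tuple $\mathbf z_i$ depends only on how many terminals lie in each class. So it takes at most $\Delta+1$ values, and we may prescribe $A_i$ on all of them. Take $\psi_i$ as in~\eqref{eq:face} for $E_0$. The valuations of $\mathbf z_i$ determine $\sum_l\psi_i(\bar y_l)$, and hence whether all terminals maximize $\psi_i$. Let $A_i$ be $1$ if they do and $0$ otherwise, with one change for the component containing $E_0$. There, replace the value $1$ by
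\[\big(\alpha/\omega(a)\big)^j\big(\beta/\omega(b)\big)^{G-j}\qquad\text{if }z_{E_0,M}=u_{E_0,M}(a)^j\,u_{E_0,M}(b)^{G-j}\text{ with }0\le j\le G,\]
and by $0$ if there is no such $j$. At most one $j$ qualifies. By~\eqref{eq:face}, the resulting function is a nonzero multiple of $g^{\otimes G}$, and a constant corrects the multiple.

\paragraph{Step 6: Conclusion.}
The coefficients of the $A_i$ can be chosen with bit length $G^{\OO(1)}$. By Step 4, the gadget of Step 5 has $\OO(\log G)$ spins, and hence $\OO(\log G)$ gates. All spins other than literals have degree $\OO(\Delta G)$, so all these gates belong to $\cG$. Every other constraint is cheap. By Lemma~\ref{lem:self}, all gates are cheap once $G$ is large enough.

Fix an edge $\{a,b\}$ and put $\lambda(1,y)=M(a,y)$ and $\lambda(0,y)=M(b,y)$. Given a gadget over $\Gamma\cup\cF$, first replace each Boolean variable by a chain of equal copies, so that each copy occurs in at most three constraints. Then replace Boolean variables by spins on $\{a,b\}$, replace $\lambda$ by $M$, and replace Boolean weights by the gadgets of Step 3. The degrees are bounded and only finitely many fields occur. So the required gates belong to $\cG$ for a sufficiently large $G$ depending only on $\cF$.
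\end{proof}

Given a seed, fix $\lambda$ as in Theorem~\ref{thm:boolean}. Call a function \emph{available} if it is defined by a gadget over $\lambda$, Boolean weights and cheap functions. By the theorem, an available function without Boolean arguments is cheap.

\section{Application to Counting Constraint Satisfaction}\label{sec:csp}

In this section, we construct the composition. The main step is to store a set of strings.

\begin{proposition}\label{prop:memory}
Suppose that $\Gamma$ is not strongly balanced. There is a polynomially bounded function $t(n)\ge\NRD(n)/(\log n)^{\OO(1)}$ for which the following holds. Given $x_1,\dots,x_{t(n)}\in\{0,1\}^s$, one can compute two gadgets of cost $\OO(n(s+\log n))$ with $s$ Boolean terminals such that the difference $\Phi$ of their functions is nonnegative and has support $\{x_1,\dots,x_{t(n)}\}$.

The computation takes polynomial time with advice depending only on $n$. The gadgets use $\Gamma$ and functions available for a single seed, which depends only on $n$. Over all inputs, only finitely many seeds and functions occur.
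\end{proposition}

For $t(n)=n$ this is easy. Take the seed from Lemma~\ref{lem:seed}, a Boolean circuit of size $\OO(ns)$ that recognizes the strings, and the zero function as second gadget. So we only need to treat those $n$ for which $\NRD(n)/n$ exceeds a suitable polylogarithmic bound. We first shrink the domains on which a non-redundant instance lives. We then show that one of the shrunken domains carries a seed, and use that seed to read the instance.

\subsection{Shrinking the Domains}

Let $\cC$ be the set of operations on $D$ that preserve the supports of all nonnegative cheap functions. A relation is \emph{invariant} if all operations in $\cC$ preserve it. By Lemma~\ref{lem:cheap}, these supports are closed under pp-definitions. A nonempty relation on a finite set that is preserved by all operations preserving a family of relations is pp-definable from that family~\cite{Gei,BKKR}. Hence \emph{a relation is invariant if and only if it is the support of a nonnegative cheap function}.

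The relation \emph{generated} by a set $X$ of tuples consists of the results of applying operations in $\cC$ coordinatewise to members of $X$. It is the least invariant relation containing $X$. Since pins are invariant, $\pi(x,\dots,x)=x$ for every $\pi\in\cC$.

Take a non-redundant instance with $n$ variables and $\NRD(n)$ constraints. Keep only the constraints with the most frequent relation $\hat R$, and let $r$ be its arity. Make $r$ copies of each variable and use the $i$th copy in position $i$. We call the $i$th copies \emph{part $i$}. This gives a non-redundant instance $H$ with $rn$ variables and $|H|\ge\NRD(n)/|\Gamma|$. Put
\[\ell=\lceil\log(|H|+2)\rceil=\OO(\log n),\qquad K=|D|^2,\qquad\Lambda=8|D|^r(8\ell)^K.\]

A \emph{box} is a product $\bD=D_1\times\dots\times D_r$ of nonempty invariant subsets of $D$. An assignment is \emph{in $\bD$} if it maps part $i$ into $D_i$ for all $i$. Let $\nu(\bD)$ be the largest size of a set $F\subseteq H$ whose constraints all have witnesses, with respect to $F$, in $\bD$. Define $\nu(\bD,v)$ in the same way, but require that each witness gives its violated constraint the tuple $v$.

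Fix a box $\bD$ that maximizes $\nu(\bD)\Lambda^{-\sum_i|D_i|}$, and write $\nu=\nu(\bD)$. Then
\begin{equation}\label{eq:box}
\nu\ge|H|/\Lambda^{r|D|},\qquad\text{and}\qquad\nu(\bD')\le\nu/\Lambda\ \text{ for every box }\bD'\subsetneq\bD.
\end{equation}
If $\nu/\Lambda\le rn|D|$, then $\NRD(n)\le n(\log n)^{\OO(1)}$ and we take $t(n)=n$. From now on, assume that
\begin{equation}\label{eq:large}
\nu/\Lambda>rn|D|.
\end{equation}

Put $R=\hat R\cap\bD$, which is invariant and nonempty. \emph{The projections of $R$ are the sets $D_i$.} Indeed, in a set $F$ attaining $\nu$, at most $rn$ constraints contain a variable that occurs in no other constraint of $F$. The witnesses of the remaining constraints are in the box formed by the projections of $R$, once we reset the variables that do not occur in $F$. As $\nu-rn>\nu/\Lambda$, that box equals $\bD$ by~\eqref{eq:box}. Since $R\ne\bD$, we may also assume $|D_1|\ge2$.

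Call $v\in\bD\setminus R$ \emph{heavy} if $\nu(\bD,v)>\nu/\Lambda$, and \emph{light} otherwise. Splitting the constraints by tuple shows:
\begin{equation}\label{eq:light}
\text{a set $F\subseteq H$ with witnesses in $\bD$ that all use light tuples has $|F|\le|D|^r\nu/\Lambda$.}
\end{equation}
In particular, heavy tuples exist.

A \emph{polynomial} is a map $x\mapsto\pi(x,a_1,\dots,a_j)$ on $\bD$ with $\pi\in\cC$ and $a_1,\dots,a_j\in R$. It acts separately on each $D_i$, and so it acts on assignments in $\bD$. It preserves $R$, and so \emph{it preserves every satisfied constraint of $H$}. Binary polynomials are defined in the same way. The unary polynomials form a finite monoid $\cP$. If we identify a polynomial with the list of its values on $D_1,\dots,D_r$, then $\cP$ is the relation generated by the identity and the constant maps with values in $R$.

Choose a heavy $v$ for which $\cP v=\{gv:g\in\cP\}$ is as small as possible. Among the $q\in\cP$ with $q^2=q$ and $qv=v$, choose one that minimizes $\sum_i|q(D_i)|$. Put $U_i=q(D_i)$. A \emph{$U$-assignment} maps part $i$ into $U_i$ for all $i$. Any tuple of $q(R)$ gives a $U$-assignment that is constant on each part and satisfies $H$.

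\begin{lemma}\label{lem:minimal}
Let $g\in\cP$.
\begin{enumerate}
\item If $v'$ is heavy and $gv'\notin R$, then $gv'$ is heavy and $g(D_i)$ generates $D_i$ for every $i$.
\item If $gv\notin R$, then there is $h\in\cP$ such that $hg$ is the identity on every $U_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying $g$ to witnesses with tuple $v'$ gives witnesses with tuple $gv'$. They are in the box generated by the sets $g(D_i)$. So the first statement follows from~\eqref{eq:box}.

For the second, $gv$ is heavy and $\cP gv\subseteq\cP v$. By the choice of $v$ these sets are equal, so $h'gv=v$ for some $h'\in\cP$. Some power of $qh'g$ is equal to its own square. It fixes $v$ and maps each $D_i$ into $U_i$. By the choice of $q$ its images are the sets $U_i$, so it is the identity on them.
\end{proof}

\subsection{Finding a Seed}

\begin{lemma}\label{lem:localseed}
Under assumption~\eqref{eq:large}, there is a seed on $D_1$.
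\end{lemma}

\begin{proof}
Suppose not. Then every nonnegative cheap matrix $A$ with support $D_1\times D_1$ has rank one, since otherwise $A^{\mathsf T}A$ would be a seed. We will find a binary polynomial that is a quasigroup operation on every $U_i$, and deduce that~\eqref{eq:large} fails.

Let $\Theta$ be maximal among the invariant equivalence relations on $D_1$ other than $D_1^2$, and put $S=D_1/\Theta$. The operations of $\cC$ act on $S$. A relation on $S$ is preserved by them exactly when its preimage is invariant, and we then call it invariant too. The classes of $\Theta$ are invariant, and $U_1$ generates $D_1$ by Lemma~\ref{lem:minimal}. So there are $c,d\in U_1$ in different classes. We also write $c,d$ for these classes.

\smallskip\noindent\emph{Claim 1. Let $W\subseteq S^j\times S$ be invariant with last projection $S$. If $W$ contains $(z,x)$ and $(z,x')$ with $x\ne x'$, then $W=W'\times S$ for some $W'$.}

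Let $f(z,y)\ge0$ be cheap with the preimage of $W$ as its support, and put $A=f^{\mathsf T}f$. The support of $A$ is symmetric and invariant, and it strictly contains $\Theta$. Its transitive closure is therefore $D_1^2$. So a power of $A$ is positive and has rank one. As $A$ is symmetric, $A$ has rank one, and so does $f$. The support of a matrix of rank one is a product.

\smallskip\noindent\emph{Claim 2. For $g\in\cP$, we have $gv\notin R$ if and only if $gc\ne gd$ in $S$.}

The forward direction follows from Lemma~\ref{lem:minimal}(2), because polynomials preserve $\Theta$. Put $\cP_0=\{g\in\cP:gv\in R\}$, and suppose that some member of $\cP_0$ separates $c$ and $d$ in $S$. The relation $\{(gc,gd):g\in\cP_0\}$ on $S$ is invariant, and the constant maps show that it contains the diagonal. By Claim 1 it is $S^2$.

Take nonnegative cheap functions $w$ and $\vartheta$ with supports $\cP$ and $\Theta$, and put
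\[A(y,y')=\sum_{g\in\cP}w(g)\,\vartheta(y,gc)\,\vartheta(y',gd).\]
Define $A_0$ by summing over $\cP_0$ only. This adds the constraint $\hat R(gv)$ to the gadget, so both matrices are cheap. Both are positive on $D_1^2$ and hence have rank one. They agree on the diagonal, by the forward direction. Moreover, $A_0\le A$, and the identity map shows $A_0(c,d)<A(c,d)$. This gives the contradiction
\[A(c,c)A(d,d)=A_0(c,d)A_0(d,c)<A(c,d)A(d,c)=A(c,c)A(d,d).\]

\smallskip\noindent\emph{Claim 3. There is a binary polynomial $p$ with values in $U_1\times\dots\times U_r$ such that, in $S$, we have $p(c,y)\ne p(d,y)$ and $p(y,c)\ne p(y,d)$ for all $y$.}

Let $W\subseteq S^{S\times S}$ be the invariant relation consisting of the functions that binary polynomials induce on $S$. Suppose first that $W$ contains all functions. Take a polynomial inducing the function with value $c$ if $[x=c]=[y=c]$ and value $d$ otherwise. Composing it with $q$ gives $p$.

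Otherwise, take a minimal set of coordinates on which the projection of $W$ is not full. It has at least three elements. Indeed, a projection on two coordinates contains the diagonal and, because of the polynomials $x$ and $y$, another pair, so it is full by Claim 1. By Claim 1 again, each coordinate of the minimal set is determined by the others. Fixing all but three of them gives the invariant graph of a quasigroup operation $*$ on $S$.

Using the two divisions of this quasigroup, put $m(x,y,z)=(x/(y\backslash y))*(y\backslash z)$. Then $m(x,y,y)=x=m(y,y,x)$. The graph of $m$ is invariant, so $m$ commutes with all operations in $\cC$. Thus every binary polynomial $p$ satisfies, in $S$,
\[p(d,y')=m\big(p(d,y),p(c,y),p(c,y')\big).\]
Hence $p(c,y)=p(d,y)$ holds either for all $y$ or for none, and likewise in the other argument.

Let $S'\subseteq S$ be generated by $c$ and $d$. Claim 1, applied to $\{(z,z*x):z\in S,\ x\in S'\}$, shows that $S'=S$. So the relation generated by $(d,c)$, $(c,c)$ and $(c,d)$ has both projections equal to $S$. By Claim 1 it contains $(d,d)$. This means that $\pi(d,c,c)=d=\pi(c,c,d)$ in $S$ for some $\pi\in\cC$. Take $a\in R$ with first coordinate $c$, and put $p(x,y)=q(\pi(x,a,y))$. Then $p(c,c)=c$ and $p(d,c)=p(c,d)=d$ in $S$, which proves the claim.

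\smallskip
For $a\in R$, the maps $p(\cdot,a)$ and $p(a,\cdot)$ belong to $\cP$. By Claims 2 and 3 and Lemma~\ref{lem:minimal}(2), they permute every $U_i$. As $R$ projects onto each $D_i$, it follows that $p$ is a quasigroup operation on the set of $U$-assignments.

Let $F$ attain $\nu(\bD,v)$, and let $X_j$ be the set of $U$-assignments satisfying its first $j$ constraints. These sets are nonempty and closed under $p$. Applying $q$ to the $j$th witness gives some $\sigma\in X_{j-1}\setminus X_j$. For $\tau\in X_j$, the permutation $p(\cdot,\tau)$ maps $X_j$ onto itself, so $p(\sigma,\tau)\in X_{j-1}\setminus X_j$. These elements are distinct for distinct $\tau$, and hence $|X_{j-1}|\ge2|X_j|$. Therefore $\nu/\Lambda<|F|\le rn\log|D|$, which contradicts~\eqref{eq:large}.
\end{proof}

\subsection{Switches}

From now on, ``available'' refers to a seed on $D_1$. To read a non-redundant instance, we would like a constraint that forces two variables to be equal when a Boolean variable is $1$, and leaves them free otherwise. We do not know that such a constraint is available. Instead we construct a bounded sequence of weaker switches that together pass from no restriction to equality on $U_i$.

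\begin{lemma}\label{lem:read}
Let $f\ge0$ be an available function on $\{0,1\}\times D^j$, and write $f_b=f(b,\cdot)$. Let $\chi$ be a $0/1$-valued function on the support of $f_0+f_1$ that depends only on $f_1/(f_0+f_1)$. Then $\{(\chi(x),x)\}$ is the support of a nonnegative available function.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}$, take the product of $(f_1-\alpha(f_0+f_1))^2$ over those values $\alpha$ of the ratio for which $\chi\ne b$. Multiply by powers of $f_0+f_1$ so that both products have the same positive degree $e$. The $b$th product is nonnegative and has support $\chi^{-1}(b)$. It is a homogeneous polynomial in $f_0$ and $f_1$, so it equals $\sum_{z\in\{0,1\}^e}c(b,z)\prod_lf(z_l,x)$ for a suitable Boolean weight $c$.
\end{proof}

Applying the lemma to $\lambda$ gives a surjection $\varphi\colon D_1\to\{0,1\}$ whose graph is such a support. Hence the preimage under $\varphi$ of every Boolean relation is invariant. So each $\pi\in\cC$ induces an operation on $\{0,1\}$ that preserves all Boolean relations, that is, a projection.

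With this action, we can speak of invariant and generated relations $W\subseteq\{0,1\}\times D^j$. By composing with the graph of $\varphi$, we see that $W$ is invariant exactly when it is the support of a nonnegative available function. Write $W_b=\{x:(b,x)\in W\}$.

\begin{lemma}\label{lem:disjoint}
Let $W\subseteq\{0,1\}\times D^j$ be generated by $X$, and let $b\in\{0,1\}$. If $x\notin W_{1-b}$ for every $(b,x)\in X$, then $W_0\cap W_1=\emptyset$.
\end{lemma}

\begin{proof}
Let $\chi$ be $1-b$ on $W_{1-b}$, and $b$ on $W_b\setminus W_{1-b}$. Its graph is invariant by Lemma~\ref{lem:read}. It contains $X$, and so it contains $W$.
\end{proof}

For a polynomial $g=\pi(\cdot,a_1,\dots,a_j)$, put $\tp(g)=1$ if $\pi$ induces the first projection on $\{0,1\}$, and $\tp(g)=0$ otherwise. On $D_1$, the map $\varphi g$ equals $\varphi$ in the first case and is constant in the second. So $\tp$ is well defined and multiplicative.

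\begin{lemma}\label{lem:type}
Let $g\in\cP$.
\begin{enumerate}
\item For every heavy $v'$, we have $gv'\notin R$ if and only if $\tp(g)=1$. In particular, $qv'\notin R$.
\item If $\tp(g)=0$, then $g$ fixes at most one element of each $U_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The relation $W=\{(\tp(g),gv'):g\in\cP\}$ is generated by $(1,v')$ and $\{0\}\times R$. If $\tp(g)=0$, then $g(D_1)$ lies in a fibre of $\varphi$, which is a proper invariant subset of $D_1$. Then $gv'\in R$ by Lemma~\ref{lem:minimal}(1). Thus $W_0=R$, and Lemma~\ref{lem:disjoint} with $b=1$ gives $W_1\cap R=\emptyset$. Finally, $qv=v$ shows that $\tp(q)=1$.

For the second statement, let $c\ne d$ in $U_i$. The relation $W=\{(\tp(g),gc,gd):g\in\cP\}$ is generated by $(1,c,d)$ and the tuples $(0,y,y)$ with $y\in D_i$. By the first statement and Lemma~\ref{lem:minimal}(2), $W_1$ avoids the diagonal. Lemma~\ref{lem:disjoint} with $b=0$ gives $(c,d)\notin W_0$.
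\end{proof}

\begin{lemma}\label{lem:switch}
On each $U_i$ there are equivalence relations $\theta_0,\dots,\theta_K$, where $\theta_0$ is full and $\theta_K$ is equality, with the following property. For each $k<K$ there is an invariant relation $W^{k,i}\subseteq\{0,1\}\times D_i^2$ such that
\begin{enumerate}
\item $W^{k,i}$ contains $(1,u,u)$ for all $u\in U_i$ and $(0,u,u')$ for all $(u,u')\in\theta_k$, and
\item $(1,y,y')\in W^{k,i}$ implies $(qy,qy')\in\theta_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\cN=\{qg:g\in\cP,\ \tp(g)=0\}$. Let $\theta_k$ be the least equivalence relation on $U_i$ that contains $(gc,gd)$ whenever $c,d\in U_i$ and $g$ is a product of $k$ members of $\cN$. Then every member of $\cN$ maps $\theta_k$ into $\theta_{k+1}$. If a product of $K$ members kept $c$ and $d$ distinct, then two of the $K+1$ successive pairs would coincide. This would contradict Lemma~\ref{lem:type}(2). So $\theta_K$ is equality.

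Let $W^{k,i}$ be generated by the tuples in the first item, and let $(1,y,y')\in W^{k,i}$. Then $y=\pi(u_0,\dots,u_j)$ and $y'=\pi(u_0',\dots,u_j')$ with all $(u_l,u_l')\in\theta_k$. We may order the arguments so that $\pi$ induces the first projection on $\{0,1\}$. The first generator then has Boolean coordinate $1$, and so $u_0=u_0'$.

In $q\pi(u_0,\dots,u_j)$, change $u_l$ to $u_l'$ for $l=1,\dots,j$ in turn. The fixed arguments extend to tuples of $R$. So each step has the form $gu_l\to gu_l'$ with $g\in\cN$, and it stays within one class of $\theta_{k+1}$.
\end{proof}

\subsection{The Composition}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
We continue to assume~\eqref{eq:large}. Write $\sigma\sim_k\tau$ if two $U$-assignments are $\theta_k$-related at every variable. Let $m_k$ be the largest size of a set $F\subseteq H$ in which every $e\in F$ has $U$-assignments $\sigma_e\sim_k\tau_e$ such that $\tau_e$ satisfies $F$ and $\sigma_e$ is a witness for $e$ in $F$.

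Clearly $m_K=0$. To bound $m_0$, take a set attaining $\nu$, discard the constraints whose witnesses use light tuples, and apply $q$ to the other witnesses. By~\eqref{eq:light} and Lemma~\ref{lem:type}(1), this gives $m_0\ge\nu/2$. Let $k$ be the least index with $m_{k+1}\le m_k/(8\ell)$. Then
\begin{equation}\label{eq:level}
m_k\ge\frac{\nu}{2(8\ell)^K}=\frac{4|D|^r\nu}{\Lambda}.
\end{equation}
Fix a set $F$ attaining $m_k$, together with its assignments $\sigma_e,\tau_e$. Give its constraints distinct \emph{addresses} in $\{0,1\}^\ell$. For $j\in[\ell]$ and $b\in\{0,1\}$, let $F_{j,b}$ consist of the constraints of $F$ whose $j$th address bit is \emph{not} $b$.

\paragraph{Reserved constraints.}
The switches see an assignment only after $q$ is applied, and only up to $\sim_{k+1}$. We set aside some constraints to make this loss harmless.

Choose an inclusion-minimal $B_0\subseteq F$ with the following property: if an assignment $\sigma$ in $\bD$ satisfies $B_0$ and $q\sigma$ satisfies $F$, then $\sigma$ satisfies $F$. For $e\in B_0$, take an assignment showing that $B_0\setminus\{e\}$ lacks this property. It must violate $e$, so it is a witness for $e$ in $B_0$. Its tuple on $e$ is mapped into $R$ by $q$, and is therefore light by Lemma~\ref{lem:type}(1). By~\eqref{eq:light} and~\eqref{eq:level}, we get $|B_0|\le m_k/4$.

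Next, choose an inclusion-minimal $B_{j,b}\subseteq F_{j,b}$ with the following property: if $\sigma\sim_{k+1}\tau$, where $\sigma$ satisfies $B_{j,b}$ and $\tau$ satisfies $F_{j,b}$, then $\sigma$ satisfies $F_{j,b}$. As before, minimality gives each $e\in B_{j,b}$ a witness in $B_{j,b}$. This witness is $\sim_{k+1}$-related to a solution of $B_{j,b}$. Hence $|B_{j,b}|\le m_{k+1}\le m_k/(8\ell)$.

Let $B$ be the union of $B_0$ and the $2\ell$ sets $B_{j,b}$. Put $F'=F\setminus B$ and $t(n)=|F'|$. Then $t(n)\ge m_k/2\ge\NRD(n)/(\log n)^{\OO(1)}$, by~\eqref{eq:box} and~\eqref{eq:level}. None of these choices depends on the input strings, so they can be given as advice.

\paragraph{Construction.}
Assign the input strings bijectively to the constraints in $F'$. The \emph{record} of $e\in F'$ is its address followed by its string. Create Boolean variables $y_1,\dots,y_{\ell+s}$, of which the last $s$ are the terminals.

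Create a \emph{main copy} of the variables of $H$, and a further copy for each $(j,b)\in[\ell+s]\times\{0,1\}$. On copy $(j,b)$, impose $B$ and all $e\in F'$ whose record does not have $b$ in position $j$. For each variable in part $i$, let $x$ be its main copy and $x'$ its copy $(j,b)$. Place on $([y_j=b],x,x')$ a nonnegative available function with support $W^{k,i}$.

The first gadget imposes $B$ on the main copy, and the second imposes $F$. Both have cost $\OO(n(s+\ell))$. The relations $W^{k,i}$ and the set $D_1$ range over finitely many possibilities, so finitely many seeds and functions suffice. The difference $\Phi$ sums positive weights over the configurations allowed by the first gadget in which the main copy violates $F$. We show that such a configuration exists for $y=(y_1,\dots,y_{\ell+s})$ if and only if $y$ is a record.

$(\Leftarrow)$: Let $y$ be the record of $e$. Put $\sigma_e$ on the main copy and on the copies $(j,y_j)$, and put $\tau_e$ on the other copies. The constraint $e$ is not imposed on any copy that carries $\sigma_e$. The switches are satisfied by Lemma~\ref{lem:switch}(1), and the main copy violates $F$.

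$(\Rightarrow)$: Let $\sigma$ be the assignment of the main copy, and let $\sigma_j$ be that of copy $(j,y_j)$. The switches force these assignments to be in $\bD$. By the choice of $B_0$, the assignment $q\sigma$ violates $F$. By Lemma~\ref{lem:switch}(2), the assignments $q\sigma,q\sigma_1,\dots,q\sigma_{\ell+s}$ are all $\sim_{k+1}$-related. They all satisfy $B$, so each set $F_{j,b}$ is satisfied by all of them or by none.

Since $F=F_{1,0}\cup F_{1,1}$, they all violate $F$. For $j\le\ell$, the assignment $q\sigma_j$ satisfies $F_{j,y_j}$, and so all of them do. The only constraint of $F$ that they can violate is therefore the one with address $y_1\dots y_\ell$. Thus this constraint $e$ exists, lies in $F'$, and is violated by every $q\sigma_j$. Hence it is violated by every $\sigma_j$, and so it is not imposed on any copy $(j,y_j)$. This means that the record of $e$ is $y$.
\end{proof}

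We can now prove the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and of its extension to $\Sig{j}$-oracles]
If $x\in\{0,1\}^s$ encodes a pair $(C,z)$, let $\gap(x)$ be the number of satisfying assignments of $C$ minus $z$. Otherwise let $\gap(x)=1$. This function is a difference of two $\#\mathsf P$ functions. So it is defined by a gadget of cost $s^{\OO(1)}$ that uses the graphs of Boolean gates and the weight $b\mapsto(-1)^b$.

Attach two copies of this gadget to the terminals of each gadget from Proposition~\ref{prop:memory}, and sum out the terminals. The difference of the two resulting numbers is
\[\sum_{x\in\{0,1\}^s}\Phi(x)\gap(x)^2,\]
which is zero exactly when all input strings belong to $L_=$. By Theorem~\ref{thm:boolean} and Lemma~\ref{lem:cheap}, it is a linear combination of $\OO(1)$ counts of instances of $\CSP$ with $n(s\log n)^{\OO(1)}$ variables. This is a $t$-composition, and Proposition~\ref{prop:cover} completes the proof.
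\end{proof}

\section{Conclusion and Future Work}

For every finite language on the hard side of the counting dichotomy, we have shown that deleting implied constraints gives a kernel whose worst-case size cannot be improved by a factor $n^\varepsilon$, unless the polynomial hierarchy collapses. This remains true with an oracle from any fixed level of the hierarchy.

Several questions remain. Our upper bound uses the oracle, and we do not determine for which languages it can be matched in polynomial time. Our lower bound uses advice, both for the extremal instance and for the values of $Q$. Fomin and Golovach~\cite{FG} recently removed the advice from the classical composition framework, and it would be interesting to do so here. Finally, one may ask whether the gap between the two bounds can be made polylogarithmic, and which quantity replaces non-redundancy for languages with weights.

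\end{document}
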